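\documentclass[letterpaper, 10 pt, conference, onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}

\title{Recovering the Weights of a Learning Agent from Its Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask whether cloning the behavior of a learning agent recovers the weights of its policy network, even when many different weights produce the same behavior. We show that it does for smooth networks trained by stochastic policy gradient, if the clone starts from the agent's initial weights and follows the run as it unfolds. With learning rate $\alpha$, a variant of bundle behavior cloning tracks the weights over order $1/\alpha$ steps with squared error $O(\alpha^{1/3})$. It uses one run and no rewards. The bound needs no identifiability, coverage or excitation condition, and does not depend on the numbers of weights, states or actions. We prove that this rate is minimax optimal and that the weights remain recoverable for order $\alpha^{-1}\ln(1/\alpha)$ steps and, in the worst case, no longer. We deduce guarantees for reward estimation and for wide two-layer clones with a different width and an independent initialization. We also show that recovery can be impossible from the final policy alone, or with ReLU activations.
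\end{abstract}

\section{Introduction}

An observer who wants to anticipate an autonomous agent often has to do so while the agent is still learning. Inverse reinforcement learning (IRL) from a learner \cite{jacq}, \cite{logel}, \cite{guo} uses the changes in the agent's behavior to infer its reward. For a policy gradient agent, the reward is found by regressing the changes in the weights on the policy gradients. Since the weights are hidden, they are replaced by those of a clone. In bundle behavior cloning, introduced by Sivakumar et al.\ \cite{bbc}, consecutive trajectories are grouped into bundles, and the clone for each bundle is initialized at the previous one.

This replacement is justified only in identifiable models. The finite-sample guarantee from trajectories in \cite{logel} concerns one update of a linear Gaussian policy with a well-conditioned design. The theorem in \cite{bbc} controls action distributions on visited states, and its authors point out that different weights can give the same distributions. Indeed, a network with more weights than observable outputs typically has a continuum of such weights, which can disagree at unvisited states. Results that reconstruct a network from its function \cite{sussmann}, \cite{fefferman} use the outputs at all inputs. Results on tracking a drifting parameter \cite{guoljung} assume that the data excite every direction. Neither applies here.

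Recent work suggests that training reveals more than a fixed function does. Learning can separate functionally equivalent low-rank recurrent networks \cite{ger}, and exact loss curves carry information about the initialization of quadratic networks \cite{yang}. In subliminal learning \cite{cloud}, a student that shares its teacher's initialization makes a first step that is aligned with the teacher's. Later analyses treat several steps when the Jacobian drifts slowly \cite{li} or the Fisher matrix is approximated as constant \cite{chen}. To our knowledge, none of these results recovers the weights of a general nonlinear network, after a displacement of order one, from outputs that do not identify them.

Motivated by the warm start in \cite{bbc}, we prove such a result and determine its optimal rate. The reason it holds is that a policy gradient agent moves only in directions that change its behavior on the states it is visiting. When the Jacobian has full rank and there is no noise, this is the classical uniqueness of horizontal lifts \cite{montgomery}. In general it is a source condition on the agent's velocity, and we use it as Engl, Kunisch and Neubauer \cite{ekn} use a source condition on a fixed unknown. For a fixed unknown in a nonlinear problem, one also needs a small source or further restrictions on the nonlinearity \cite{ekn}, \cite{jin}, \cite{abhishake}. We show that following the run with a suitably decreasing step size removes this need. Steering a model of a system to follow its output is itself a classical idea \cite{osipov}. The exponent we obtain is the one known for linear kernel regression with a fixed target \cite{smale}, so that neither the nonlinearity nor the drift costs anything in the exponent.

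Section \ref{sec:problem} states the problem and Section \ref{sec:method} gives the algorithm. Section \ref{sec:analysis} proves the upper and lower bounds. Section \ref{sec:further} treats rewards, different network structures, and the limits of the result.

\section{Problem Definition}\label{sec:problem}

An agent acts in a Markov Decision Process (MDP) with an arbitrary state space $\mathcal S$ and a finite action space $\mathcal A$. Its policy $\pi_\theta(a|s)>0$ is continuously differentiable in the weights $\theta\in\mathbb R^p$, and we write
\[
g_\theta(s,a)=\nabla_\theta\ln\pi_\theta(a|s).
\]
We number the steps $i=0,1,\dots$ consecutively across episodes and denote by $\theta_i$ the weights in use at step $i$. Let $\mathcal F_i$ contain everything, observed or hidden, up to the arrival of the state $s_i$, including $\theta_i$. Given $\mathcal F_i$, the action $a_i$ has law $\pi_{\theta_i}(\cdot|s_i)$. We write $\E_i=\E[\,\cdot\,|\mathcal F_i]$. All norms are Euclidean.

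\noindent\textbf{Problem 1:} (Weight recovery from a learning agent) Estimate $\theta_n$ from the pairs $(s_i,a_i)$, $i<n$, of a single run.

We make three assumptions.

\begin{assumption}\label{a:update}
The weights are constant on consecutive blocks of $T$ steps, and
\begin{equation}\label{eq:agent}
\theta_{(l+1)T}=\theta_{lT}+\alpha\sum_{i=lT}^{(l+1)T-1}c_i\,g_{\theta_i}(s_i,a_i),\qquad |c_i|\le G.
\end{equation}
\end{assumption}

The coefficients $c_i$ are hidden. They may be random and may depend on the past and on the whole current block. The update in \cite{bbc} has $T=1$ and $c_i$ equal to the discounted reward. REINFORCE with returns or baselines is also covered, as is actor-critic with a separate bounded critic. The reward may change over time.

\begin{assumption}\label{a:smooth}
The weights $\theta_0,\dots,\theta_n$ lie in a set $\Theta$ such that, for all $\theta\in\Theta$, all $\psi$ with $\|\psi-\theta\|\le 1/L$, and all $(s,a)$,
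\[
\|g_\psi(s,a)\|\le L,\qquad \|g_\psi(s,a)-g_\theta(s,a)\|\le\beta\|\psi-\theta\|.
\]
\end{assumption}

This holds for a softmax network of any depth with twice continuously differentiable activations, bounded inputs and bounded $\Theta$.

\begin{assumption}\label{a:obs}
The observer sees all states and actions. It knows the parameterization, the constants $\alpha,T,G,L,\beta,\rho$, and, before the run, a vector $\psi_0$ with $L\|\psi_0-\theta_0\|\le\rho$.
\end{assumption}

The case $\rho=0$ is an agent trained from a public checkpoint. Knowledge of $\theta_0$ is not assumed in \cite{bbc}, but some such knowledge is necessary for Problem 1, since a weight that affects only unreachable states leaves no trace in the data. Section \ref{sec:width} gives a setting in which the initialization law suffices.

Our bounds depend on the agent only through
\[
\eps=\alpha GL^2,\qquad K=1+2\beta/L^2 .
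\]
The number $\eps$ is the scale of the change in the log-policy per step, and plays the role of the drift constant in \cite{bbc}.

\section{Method}\label{sec:method}

A bundle consists of $B$ blocks, that is, $b=BT$ steps. The $k$th bundle is $I_k=\{kb,\dots,(k+1)b-1\}$, and $n=Mb$. As in \cite{bbc}, each clone starts from the previous one. We use the log loss on the observed pairs in place of the squared loss, and take one gradient step per bundle. Its size is set by a deterministic sequence $V_k$, which will turn out to bound the squared error.

\begin{algorithm}[h]
\caption{Bundle Behavior Cloning for Weight Recovery}\label{alg}
\KwIn{pairs $(s_i,a_i)$, initial weights $\psi_0$, confidence $\delta\in(0,1)$}
\KwOut{estimates $\psi_k$ of $\theta_{kb}$}
$V_0=\rho^2+72\,\eps^{2/3}\ln(2/\delta)$\;
\For{$k=0,\dots,M-1$}{
$\eta_k=\min\{\eps^{2/3},\ \eps/(KV_k)\}$\;
$\psi_{k+1}=\psi_k+L^{-2}\eta_k\sum_{i\in I_k}g_{\psi_k}(s_i,a_i)$\;
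$V_{k+1}=V_k+104\,b\,(\eps^{4/3}+\eps KV_k)$\;
}
\end{algorithm}

The algorithm evaluates one gradient per observed pair, as the agent does. The following informal calculation explains the step size. Take $L=1$, let $e$ be the weight error, and let $\chi$ be the distance between the two policies at the current state. Up to constants, one step changes $\|e\|^2$ on average by at most
\[
-\eta\chi^2+\chi\,(\eps+\eta K\|e\|^2)+\eps K\|e\|^2+\eta^2 .
\]
The first term is the pull of the clone toward the agent. It can vanish while $e\ne0$, but then the agent's first-order contribution $\eps\chi$ vanishes too. Maximizing over $\chi$ leaves $\eps^2/\eta+\eta K^2\|e\|^4+\eta^2$. For constant $\eta$ this is a Riccati bound, which blows up within order $1/(K\eps)$ steps. Decreasing $\eta$ like $\eps/(K\|e\|^2)$ makes it linear in $\|e\|^2$.

\section{Complexity Analysis}\label{sec:analysis}

In this section, we bound the error of Algorithm \ref{alg} and then show that no estimator has a better rate. We use Ville's inequality: a nonnegative supermartingale started at $1$ ever exceeds $1/\delta$ with probability at most $\delta$. We also use the following result.

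\begin{lemma}[Theorem 3.5 in \cite{pinelis}]\label{l:pinelis}
If $U$ is a sum of $b$ martingale differences in a Hilbert space, each of norm at most $2$, then $\Pr(\|U\|\ge x)\le2\exp(-x^2/(8b))$ for all $x\ge0$.
\end{lemma}

Replacing $\theta,\psi,c_i$ by $L\theta,L\psi,c_i/G$, we may assume in the proofs that
\begin{equation}\label{eq:norm}
L=G=1,\qquad \alpha=\eps,\qquad K=1+2\beta .
\end{equation}
Lemmas \ref{l:ratio} and \ref{l:bundle} are stated in these units. The first shows that the component of either gradient along the weight error is, to second order, the relative error of the policy.

\begin{lemma}\label{l:ratio}
Let $\theta\in\Theta$ and $d=\psi-\theta$ with $\|d\|\le1$. Fix $s$ and set $w(a)=\pi_\psi(a|s)/\pi_\theta(a|s)-1$. Then $|\ln(1+w(a))|\le\|d\|$, $|w(a)|\le2$, and
\begin{equation}\label{eq:ratio}
|\langle d,g\rangle-w(a)|\le K\|d\|^2\quad\text{for }g\in\{g_\theta(s,a),\,g_\psi(s,a)\}.
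\end{equation}
Moreover, for $a\sim\pi_\theta(\cdot|s)$,
\begin{equation}\label{eq:score}
\E[g_\psi(s,a)]=-\E[w(a)\,g_\psi(s,a)].
\end{equation}
\end{lemma}

\begin{proof}
Let $\ell=\ln(1+w(a))=\int_0^1\langle d,g_{\theta+td}(s,a)\rangle\,dt$. Assumption \ref{a:smooth} gives
\[
|\ell|\le\|d\|\le1,\qquad |\ell-\langle d,g_\theta\rangle|\le\tfrac\beta2\|d\|^2,\qquad |\langle d,g_\psi-g_\theta\rangle|\le\beta\|d\|^2 .
\]
Since $w=e^\ell-1$, we have $|w|\le2$ and $|w-\ell|\le\ell^2\le\|d\|^2$. Adding these bounds gives (\ref{eq:ratio}). Finally, $\E[(1+w)g_\psi]=\sum_a\nabla\pi_\psi(a|s)=0$, which is (\ref{eq:score}).
\end{proof}

Next we control one bundle. Let $e_k=\psi_k-\theta_{kb}$, and call $k$ \emph{good} if $\|e_k\|^2\le V_k$. This event belongs to $\mathcal F_{kb}$.

\begin{lemma}\label{l:bundle}
Let $b\le\eps^{-2/3}/6$, $V_k\le1/(4K)$ and $\lambda=1/(64\eps^{2/3})$. There are $\mathcal F_{i+1}$-measurable variables $Y_i$, $i\in I_k$, and an $\mathcal F_{(k+1)b}$-measurable vector $U_k$ such that
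\begin{equation}\label{eq:mgf}
\E_i\exp(\lambda Y_i)\le1,\qquad \E_{kb}\exp\big(\|U_k\|^2/(16b)\big)\le3,
\end{equation}
and, whenever $k$ is good,
\begin{equation}\label{eq:bundle}
\|e_{k+1}\|^2\le\|e_k\|^2+\sum_{i\in I_k}Y_i+3\eps^{4/3}\|U_k\|^2+\frac{51\,b\,\eps^2}{\eta_k}.
\end{equation}
\end{lemma}

\begin{proof}
If $k$ is not good, set $Y_i=0$ and $U_k=0$. Suppose that $k$ is good, and write $\eta=\eta_k$ and $\psi=\psi_k$. The hypotheses and the definitions of $\eta_k$ and $V_0$ give
\[
\eps\le\eta\le\eps^{2/3},\qquad \eta b\le1/6,\qquad KV_k\le\eps/\eta,\qquad \eps b\le\eps^{1/3}/6\le\sqrt{V_k}.
\]
For $i\in I_k$ we have $\|\theta_i-\theta_{kb}\|\le\eps b$, and hence
\begin{equation}\label{eq:within}
\|\psi-\theta_i\|\le2\sqrt{V_k}\le1 .
\end{equation}
So Lemma \ref{l:ratio} applies to $\theta_i$, $\psi$ and $s_i$. Let $w_i$ be the value of $w$ at $a_i$, and set
\[
\chi_i=(\E_iw_i^2)^{1/2},\qquad g_i=g_{\theta_i}(s_i,a_i),\qquad \hat g_i=g_\psi(s_i,a_i).
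\]
Replacing $\psi-\theta_i$ by $e_k$ in (\ref{eq:ratio}) costs at most $\eps b$. Therefore
\begin{equation}\label{eq:close}
|\langle e_k,g_i\rangle-w_i|,\ \ |\langle e_k,\hat g_i\rangle-w_i|\ \le\ 4KV_k+\eps b\ \le\ 5\eps/\eta .
\end{equation}
By (\ref{eq:score}), (\ref{eq:close}) and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:pull}
\|\E_i\hat g_i\|\le\chi_i,\qquad \E_i\langle e_k,\hat g_i\rangle\le-\chi_i^2+5\eps\chi_i/\eta .
\end{equation}

All sums below are over $I_k$. Define
\[
U_k=\sum(\hat g_i-\E_i\hat g_i),\qquad Z_i=2\eta\langle e_k,\hat g_i\rangle+2\eps|w_i|,\qquad Y_i=Z_i+\frac\eta2\chi_i^2-\frac{40\eps^2}{\eta}.
\]
The error changes by
\[
e_{k+1}-e_k=\eta\sum\hat g_i-\eps\sum c_ig_i=\eta U_k+\eta\sum\E_i\hat g_i-\eps\sum c_ig_i .
\]
The first form, (\ref{eq:close}) and $|c_i|\le1$ give
\[
2\langle e_k,e_{k+1}-e_k\rangle\le\sum Z_i+10\,b\eps^2/\eta .
\]
The second form, (\ref{eq:pull}) and $\eta b\le1/6$ give
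\[
\|e_{k+1}-e_k\|^2\le3\eta^2\|U_k\|^2+3\eta^2b\sum\chi_i^2+3\eps^2b^2
\le3\eps^{4/3}\|U_k\|^2+\frac\eta2\sum\chi_i^2+\frac{b\eps^2}{2\eta}.
\]
Adding the last two displays proves (\ref{eq:bundle}). Both hold pathwise, so the dependence of $c_i$ on later actions is harmless.

It remains to prove (\ref{eq:mgf}). From (\ref{eq:close}), (\ref{eq:pull}) and $\eps\le\eta$,
\[
|Z_i|\le5\eta,\qquad \E_iZ_i\le-2\eta\chi_i^2+12\eps\chi_i,\qquad \E_iZ_i^2\le(4\eta\chi_i+10\eps)^2\le32\eta^2\chi_i^2+200\eps^2 .
\]
Since $\lambda\le1/(64\eta)$ and $e^x\le1+x+x^2$ for $|x|\le1$,
\[
\frac1\lambda\ln\E_ie^{\lambda Z_i}\le\E_iZ_i+\lambda\E_iZ_i^2\le-\frac32\eta\chi_i^2+12\eps\chi_i+\frac{4\eps^2}\eta\le-\frac\eta2\chi_i^2+\frac{40\eps^2}\eta ,
\]
where the last step uses $12\eps\chi_i\le\eta\chi_i^2+36\eps^2/\eta$. This is the first bound in (\ref{eq:mgf}). For the second, Lemma \ref{l:pinelis} applied conditionally on $\mathcal F_{kb}$ bounds the expectation by $1+\int_0^\infty e^u\cdot2e^{-2u}\,du=3$.
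\end{proof}

We can now state the main result.

\begin{theorem}\label{t:upper}
Let Assumptions \ref{a:update}--\ref{a:obs} hold, let $b\le\eps^{-2/3}/6$ and $n=Mb$, and suppose that
\begin{equation}\label{eq:V}
V:=e^{104K\eps n}\Big(\rho^2+72\,\eps^{2/3}\ln\frac2\delta+104\,n\eps^{4/3}\Big)\le\frac1{4K}.
\end{equation}
With probability at least $1-\delta$, Algorithm \ref{alg} satisfies, for all $k\le M$,
\[
L^2\|\psi_k-\theta_{kb}\|^2\le V_k\le V,\qquad \sup_{s,a}\Big|\ln\frac{\pi_{\psi_k}(a|s)}{\pi_{\theta_{kb}}(a|s)}\Big|\le\sqrt{V_k}.
\]
\end{theorem}

\begin{proof}
The recursion for $V_k$ gives $V_k\le(1+104\,b\eps K)^k(V_0+104\,kb\eps^{4/3})\le V$, so Lemma \ref{l:bundle} applies to every $k<M$. By (\ref{eq:mgf}), the processes
\[
\exp\Big(\lambda\sum_{i<kb}Y_i\Big)\qquad\text{and}\qquad 3^{-k}\exp\Big(\sum_{j<k}\frac{\|U_j\|^2}{16b}\Big)
\]
are supermartingales in $k$. By Ville's inequality, with probability at least $1-\delta$, for all $k\le M$,
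\[
\sum_{i<kb}Y_i\le64\,\eps^{2/3}\ln\frac2\delta,\qquad
3\eps^{4/3}\sum_{j<k}\|U_j\|^2\le48\,b\eps^{4/3}\Big(k\ln3+\ln\frac2\delta\Big)\le53\,kb\eps^{4/3}+8\eps^{2/3}\ln\frac2\delta .
\]
On this event we show by induction that every $k\le M$ is good. This is true for $k=0$. If all $j<k$ are good, we sum (\ref{eq:bundle}) and use $\eps^2/\eta_j\le\eps^{4/3}+\eps KV_j$ to get
\[
\|e_k\|^2\le\rho^2+72\,\eps^{2/3}\ln\frac2\delta+\sum_{j<k}b\,\big(104\,\eps^{4/3}+51\,\eps KV_j\big)\le V_k .
\]
The bound on the policies follows from the first claim of Lemma \ref{l:ratio}.
\end{proof}

For example, let $\rho=0$, $n\le\tau/\eps$ and $\delta=2\exp(-\eps^{-1/3})$. For fixed $\tau$ and $K$ and small $\eps$, the bound is $V\le e^{104K\tau}(72+104\tau)\,\eps^{1/3}$, while the agent's log-policy can change by order $\tau$. The bound on the policies holds at every state, including states that the agent cannot reach. No independence between trajectories is used.

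The next theorem shows that both the power of $\eps$ and the exponential factor are unavoidable, even for a fixed deterministic reward.

\begin{theorem}\label{t:lower}
There are absolute constants $c,C>0$ with the following property. For all $\eps\le1/C$ and $n\ge C$, there are a finite MDP with two actions, a policy class satisfying Assumption \ref{a:smooth} on all of $\mathbb R^p$ with $L=1$ and $\beta=3$, and a finite set of rewards bounded by $1$, as follows. Let the agent use (\ref{eq:agent}) with $\theta_0=0$, $T=1$, $\alpha=\eps$ and $c_i=R(s_i,a_i)$. For every estimator $\hat\theta$, there is a reward $R$ in the set for which, with probability at least $1/4$,
\[
\|\hat\theta-\theta_n\|^2\ge c\min\big\{1,\ \eps^2n^2,\ n\eps^{4/3}e^{\eps n/64}\big\}.
\]
\end{theorem}

\begin{proof}
The agent first stores unknown signs in many small weights. It then enlarges these weights without revealing the signs.

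\emph{Construction.} Let
\[
n_0=\min\{n,\lfloor1/\eps\rfloor\},\qquad p=\lceil12n_0\eps^{2/3}\rceil,\qquad q=n_0/p,\qquad r=p\,\eps^2q^2 .
\]
Then $\min\{n_0/2,\eps^{-2/3}/24\}\le q\le\eps^{-2/3}/12$, so $q\ge1760$ if $C$ is large. The first $n_0$ states are independent and uniform on $\{1,\dots,p\}$, and all later states equal $0$. This is a finite MDP once a counter, which the policy and reward ignore, is added to the state. The actions are $0$ and $1$, with
\[
\pi_\theta(1|s)=\tfrac18e^{f_s(\theta)},\qquad f_j(\theta)=\tanh\theta^{(j)}\quad(j\ge1),\qquad f_0(\theta)=\tfrac12\big(1-e^{-\|\theta\|^2}\big).
\]
Each $f_s$, its gradient and its Hessian have norm at most $1$. Writing $\pi=\pi_\theta(1|s)\le e/8<1/2$, we have $g_\theta(s,1)=\nabla f_s$ and $g_\theta(s,0)=-\frac{\pi}{1-\pi}\nabla f_s$. The derivative of the latter has norm at most $\frac{\pi}{1-\pi}+\frac{\pi}{(1-\pi)^2}\le3$. This verifies Assumption \ref{a:smooth}.

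For $\xi\in\{-1,1\}^p$, let $R(j,1)=\xi_j$, $R(0,1)=1$ and $R(s,0)=0$. The pair $(j,1)$ adds $\eps\xi_j\tanh'\theta^{(j)}$ to $\theta^{(j)}$. The pair $(0,1)$ multiplies $\theta$ by $1+\eps e^{-\|\theta\|^2}$. Since $\tanh'$ is even,
\[
\theta_i^{(j)}=\xi_jv_{i,j},
\]
where $v_{i,j}\ge0$ is nondecreasing in $i$ and is the same function of the observed history for every $\xi$.

\emph{Size of the weights.} For $i\le n_0$, $v_{i,j}$ is at most $\eps$ times the number of visits to $j$, which is $\mathrm{Bin}(n_0,1/p)$. Hence
\begin{equation}\label{eq:second}
v_{i,j}\le1,\qquad \E v_{i,j}^2\le2\eps^2q^2,\qquad \Pr(\|\theta_{n_0}\|^2>100r)\le1/50 ,
\end{equation}
the last by Markov's inequality. Since $\pi\ge1/22$, the number of pairs $(j,1)$ stochastically dominates $\mathrm{Bin}(n_0,1/(22p))$. By Chebyshev's inequality, it is below $q/44$ with probability at most $88/q\le1/20$. Each such pair adds at least $\eps\tanh'(1)\ge0.4\,\eps$ to $v_{i,j}$. So
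\begin{equation}\label{eq:signal}
\Pr(v_{n_0,j}\ge\eps q/110)\ge19/20 .
\end{equation}

\emph{The signs are hidden.} Let $\xi$ and $\xi'$ differ only in coordinate $j$. Given the same history, the two action laws differ only at state $j$. There they are Bernoulli with means $e^{x}/8$ and $e^{-x}/8$, where $|x|\le v_{i,j}\le1$. Their Kullback--Leibler divergence is at most their $\chi^2$ divergence, which is at most $e\sinh^2x\le4x^2$. By the chain rule and (\ref{eq:second}), the divergence between the laws of the two runs is at most
\[
\sum_{i<n_0}\frac4p\,\E v_{i,j}^2\le8\eps^2q^3\le\frac1{216}.
\]
By Pinsker's inequality, their total variation distance is at most $1/20$.

We now argue as in Assouad's lemma \cite{tsybakov}. Draw $\xi$ uniformly. Then $\Pr(\xi_j\hat\theta^{(j)}\le0)\ge19/40$ for every $j$. Let $F$ be the fraction of coordinates $j$ for which both $\xi_j\hat\theta^{(j)}\le0$ and $v_{n_0,j}\ge\eps q/110$. By (\ref{eq:signal}), $\E F\ge2/5$. Since $F\le1$, it follows that $\Pr(F\ge1/10)\ge1/3$.

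\emph{Amplification.} We have $\theta_n=A\theta_{n_0}$, where $A\ge1$ is the product of the factors from the pairs $(0,1)$. Their number $N$ stochastically dominates $\mathrm{Bin}(n-n_0,1/8)$. By Chebyshev's inequality, $N\ge(n-n_0)/16-25$ with probability at least $49/50$. So with probability at least $1/3-2/50>1/4$, this bound holds together with $F\ge1/10$ and $\|\theta_{n_0}\|^2\le100r$.

Consider this event. If $\|\theta_n\|>1$, then $A^2\ge1/(100r)$. Otherwise each factor is at least $1+\eps/e\ge e^{\eps/4}$, so $A^2\ge e^{\eps N/2}\ge e^{\eps n/32-1}$. In both cases, for an absolute constant $c'>0$,
\[
\|\hat\theta-\theta_n\|^2\ge\frac p{10}\Big(\frac{A\eps q}{110}\Big)^2\ge c'\min\{1,\ re^{\eps n/32}\}.
\]
This has probability at least $1/4$ on average over $\xi$, and hence for some $\xi$.

Finally, $r=\eps^2n_0^2/p\ge\min\{\eps^2n_0^2,\,n_0\eps^{4/3}\}/13$. If $n\le1/\eps$, then $n_0=n$ and the claim follows. If $n>1/\eps$, then $n_0\ge1/(2\eps)$ and $r\ge\eps^{1/3}/52$, and the claim follows from $e^{\eps n/32}\ge(\eps n/64)\,e^{\eps n/64}$.
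\end{proof}

To compare the two theorems, fix $K\ge7$, $T=1$, $\rho=0$ and $\delta=1/8$. The estimate $\theta_0$ satisfies $L^2\|\theta_0-\theta_n\|^2\le\eps^2n^2$, and $\eps^{2/3}\le n\eps^{4/3}$ once $n\ge\eps^{-2/3}$. Therefore the smallest bound on $\min\{1,L^2\|\hat\theta-\theta_n\|^2\}$ that can be guaranteed with probability $7/8$ is, up to constant factors,
\[
\min\big\{1,\ \eps^2n^2,\ n\eps^{4/3}e^{\Theta(\eps n)}\big\}.
\]
Observation begins to help after order $\eps^{-2/3}$ steps, and the optimal squared error at $n\asymp1/\eps$ is of order $\eps^{1/3}$. The error tends to zero with $\eps$ if $n\le\ln(1/\eps)/(400K\eps)$, and cannot do so uniformly if $n\ge22\ln(1/\eps)/\eps$. The hard instances have up to order $\eps^{-1/3}$ weights, so a fixed small network may allow a faster rate.

\section{Further Results}\label{sec:further}

The experiments in \cite{bbc} raise questions about reward estimation, mismatched networks, observation during learning, and activation functions. We treat these analytically and report no simulations. Our constants are not optimized and do not give a numerical guarantee for the Gridworld experiment of \cite{bbc}.

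\subsection{Learning Rewards}

Suppose that $c_i=c_i(R)$ for an unknown $R$ in a class $\mathcal R$, for example a class of neural networks. Suppose also that, for every $R'\in\mathcal R$, the number $c_i(R')$ can be computed from the observed trajectories and is bounded by $G$ in absolute value. Let
\[
\Gamma_k(R')=\alpha\sum_{i<kb}c_i(R')\,g_{\theta_i}(s_i,a_i),\qquad
\hat\Gamma_k(R')=\alpha\sum_{i<kb}c_i(R')\,g_{\psi_{\lfloor i/b\rfloor}}(s_i,a_i).
\]
An observer who could read the true weights would fit the reward with the first loss below, which vanishes at $R$. The second is a cumulative version of the regression in \cite{bbc} and uses only the clones:
\[
\mathcal L(R')=L\max_{k\le M}\|\theta_{kb}-\theta_0-\Gamma_k(R')\|,\qquad
\hat{\mathcal L}(R')=L\max_{k\le M}\|\psi_k-\psi_0-\hat\Gamma_k(R')\|.
\]

\begin{corollary}\label{c:reward}
On the event of Theorem \ref{t:upper},
\[
\sup_{R'\in\mathcal R}|\hat{\mathcal L}(R')-\mathcal L(R')|\le(2+K\eps n)\sqrt V .
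\]
Hence any minimizer $\hat R$ of $\hat{\mathcal L}$ satisfies $\mathcal L(\hat R)\le2(2+K\eps n)\sqrt V$.
\end{corollary}

\begin{proof}
Use the units (\ref{eq:norm}). By (\ref{eq:within}) and Assumption \ref{a:smooth}, $\|\hat\Gamma_k(R')-\Gamma_k(R')\|\le2\beta\eps n\sqrt V\le K\eps n\sqrt V$. Also $\|e_k-e_0\|\le2\sqrt V$. This proves the first claim. The second follows from $\hat{\mathcal L}(\hat R)\le\hat{\mathcal L}(R)$ and $\mathcal L(R)=0$.
\end{proof}

In particular, suppose that the true weights determine the reward stably, in the sense that $\mathcal L(R')\ge\kappa\|R'-R\|_*$ for some seminorm and some $\kappa>0$. With the parameters of the example after Theorem \ref{t:upper}, the actions then give $\|\hat R-R\|_*=O(\eps^{1/6}/\kappa)$. This condition is the analogue of the Jacobian condition in \cite{logel}. The second condition there, which makes the policy parameters identifiable, is no longer needed.

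\subsection{Different Neural Network Structures}\label{sec:width}

Clones of the wrong width often performed well in \cite{bbc}. Because Theorem \ref{t:upper} does not depend on the dimension, it yields a result of this kind for wide smooth networks. Consider softmax policies with logits
\[
z(s)=\frac1m\sum_{j=1}^mv_j\tanh\langle u_j,x(s)\rangle,\qquad v_j\in\mathbb R^{|\mathcal A|},\quad\|x(s)\|\le1 .
\]
Both layers are trained. As usual in this mean-field scaling \cite{mei}, each network multiplies its step size by its own width. The agent has width $m$, $G=1$, and $\|v_j\|\le1$ initially. The clone has any width $m'$. Let $\mu_i$ and $\nu_k$ be the empirical distributions of the neurons $(v_j,u_j)$ of the agent and the clone, and let $W_2$ be the quadratic Wasserstein distance.

\begin{corollary}\label{c:width}
For every $\tau>0$ there are constants $L,\beta,C$, depending only on $\tau$, with the following property. Suppose that $\alpha n\le\tau$, $W_2(\mu_0,\nu_0)\le r$, $r^2+\alpha^{1/3}\le1/C$ and $b\le\alpha^{-2/3}/C$. Run Algorithm \ref{alg} with $\rho=Lr$ and $\delta=2\exp(-\alpha^{-1/3})$. With probability at least $1-\delta$,
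\[
\max_{k\le M}W_2^2(\mu_{kb},\nu_k)\le C\,(r^2+\alpha^{1/3}).
\]
\end{corollary}

\begin{proof}
Let $Q_{jl}$ be an optimal coupling of the initial neurons, with marginals $1/m$ and $1/m'$. Form a network with one neuron for each pair with $Q_{jl}>0$, with logits $\sum Q_{jl}v_{jl}\tanh\langle u_{jl},x\rangle$. Give its weights the Euclidean norm whose square is $\sum Q_{jl}(\|v_{jl}\|^2+\|u_{jl}\|^2)$. For this norm, the $(j,l)$ entry of the gradient of $\ln\pi(a|s)$ is
\begin{equation}\label{eq:mf}
\Big(\zeta\tanh\langle u_{jl},x\rangle,\ \ \langle\zeta,v_{jl}\rangle\tanh'(\langle u_{jl},x\rangle)\,x\Big),\qquad \zeta=\mathbf 1_a-\pi(\cdot|s),\quad\|\zeta\|\le\sqrt2 .
\end{equation}
The same expression gives the width times the ordinary gradient in either original network. So placing the agent's neuron $j$ in every position $(j,l)$ gives a run of (\ref{eq:agent}) in the new network. Placing the clone's neuron $l$ there gives a run of Algorithm \ref{alg}. The distance between these runs equals $W_2(\mu_0,\nu_0)$ initially and bounds $W_2(\mu_{kb},\nu_k)$ afterwards.

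By (\ref{eq:mf}), the agent stays in $\Theta=\{\max\|v_{jl}\|\le\Lambda\}$, where $\Lambda=1+\sqrt2\,\tau$. Within distance $1$ of $\Theta$, the squared norm of the gradient is at most $L^2:=2+2(\Lambda+1)^2$. Let $\Delta$ denote the change in a quantity from $\theta\in\Theta$ to $\psi$. Since softmax is $1$-Lipschitz, $\|\Delta\zeta\|\le(1+\Lambda)\|\psi-\theta\|$. The two components of (\ref{eq:mf}) change by at most
\[
\|\Delta\zeta\|+\sqrt2\,\|\Delta u_{jl}\|\qquad\text{and}\qquad \sqrt2\,\|\Delta v_{jl}\|+\Lambda\|\Delta\zeta\|+\sqrt2\,\Lambda\|\Delta u_{jl}\| .
\]
Squaring and averaging with the weights $Q_{jl}$ verifies Assumption \ref{a:smooth}, with $\beta$ depending only on $\tau$. For large $C$ the hypotheses of Theorem \ref{t:upper} hold, and it gives the claim.
\end{proof}

If the two networks are initialized independently with i.i.d.\ neurons from one law with finite second moment, then $W_2(\mu_0,\nu_0)\to0$ in probability as both widths grow, at a rate that depends on the dimension of a neuron. The observer thus recovers the agent's distribution of learned neurons knowing only the initialization law and a lower bound on its width.

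\subsection{Watching While Learning}

Standard behavior cloning of the trained agent cannot replace Algorithm \ref{alg}, even with unlimited data and a known initialization. Below, $\sigma$ is the logistic function, and a logit $z$ means that action $1$ has probability $\sigma(z)$ and action $0$ has probability $1-\sigma(z)$.

\begin{proposition}\label{p:final}
There are an MDP, a policy class satisfying Assumption \ref{a:smooth}, an initialization and two fixed rewards with the following property. For $T=1$, $c_i=R(s_i,a_i)$ and $n\ge32/\alpha$, the two runs can be coupled so that, with probability at least $1-12/n$, the final policies are equal at all reachable states, while the final weights are at distance at least $\sqrt2$ and prefer opposite actions at another state.
\end{proposition}

\begin{proof}
The states are independent and uniform on $\{1,2\}$, and a third state is unreachable. Let $\phi$ be smooth, with $\phi=0$ on $(-\infty,1/2]$ and $\phi(x)=x$ on $[1,\infty)$. For $\theta=(x,y)$, take the logits
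\[
z_1=x+\phi(y),\qquad z_2=y+\phi(x),\qquad z_3=x-y ,
\]
whose first and second derivatives are bounded. Start at $\theta_0=0$. The reward $R_j$ is $1$ at the pair $(j,1)$ and $0$ elsewhere.

Under $R_1$, $y$ stays at $0$ because $\phi'(0)=0$. So $\theta_n=(X_n,0)$, and by symmetry we can couple the runs so that $\theta_n=(0,X_n)$ under $R_2$. At each step $X_i$ increases with probability at least $1/4$, and by at least $\alpha(1-\sigma(1))>\alpha/4$ while $X_i<1$. Chebyshev's inequality gives
\[
\Pr(X_n<1)\le\Pr(\mathrm{Bin}(n,1/4)<n/8)\le12/n .
\]
When $X_n\ge1$, both agents have $z_1=z_2=X_n$, while $z_3=X_n$ for one and $z_3=-X_n$ for the other.
\end{proof}

\subsection{Activation Functions}

The effect of the activation function was left for future work in \cite{bbc}. For weight recovery, a single ReLU unit is enough to make the conclusion of Theorem \ref{t:upper} fail for every estimator.

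\begin{proposition}\label{p:relu}
Consider one state, the logit $z=\max\{x,0\}+y$ and $\theta_0=(1/4,0)$. For every $\alpha\le1/2$, there are $n\le6/\alpha$ and two agents satisfying Assumption \ref{a:update} with $T=G=1$ whose first $n$ actions have laws within $\sqrt\alpha$ in total variation, and whose weights $\theta_n$ are deterministic and at distance at least $1/2$.
\end{proposition}

\begin{proof}
Let $h=\alpha/4$. For a deterministic sequence $u_i\in[-1,1]$, take $c_i=u_i/(4(a_i-\sigma(z)))$. While $|z|\le1$ we have $|c_i|\le1$, and the update adds the deterministic vector $hu_i(\mathbf 1\{x>0\},1)$.

Both agents first use $\lceil1/\alpha\rceil$ equal steps to reach $(h/2,\,h/2-1/4)$. In the next step the first agent uses $u=0$. The second uses $u=-1$, which gives $x=-h/2$ and switches its unit off. The logits now differ by $3h/2$. For $\lfloor1/h\rfloor$ more steps, the first agent uses $u=1/2$ and the second uses $u=1$. Both logits rise by $h$ per step, and $|z|\le1$ throughout. At the end, $x\ge1/2$ for the first agent and $x<0$ for the second.

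Bernoulli laws whose logits differ by $\Delta$ have Kullback--Leibler divergence at most $\Delta^2/8$. The divergence between the runs is therefore at most $(3h/2)^2/(8h)\le\alpha$, and Pinsker's inequality completes the proof.
\end{proof}

The rewards in Proposition \ref{p:relu} vary with time. We do not settle whether the weights of a ReLU network with a generic initialization and a fixed reward can be recovered.

\end{document}
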